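\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\bG{{\mathbb G}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\vs{\varsigma}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cL{{\cal L}}
\def\cR{{\cal R}}
\def\cV{{\cal V}}
\def\hX{\widehat{X}}
\def\tX{\widetilde{X}}
\def\hG{\widehat{G}}
\def\bZ{\overline{Z}}
\def\Tr{{\rm Tr}\,}
\def\diag{{\rm diag}}
\def\de{{\rm d}}

\begin{document}

\title{The Exact Error of Trace Norm Regularization\\ for Noisy Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study trace norm regularized estimation of a low rank matrix from noisy or quantized observations of a few of its entries. When the number of observations is a constant multiple of the number of parameters, the relative error is of order one, and bounds with unspecified constants say little about it. For a random factor model with a general spectrum, we compute the limiting error and the limiting law of each prediction. The result covers the square loss, and it covers the hinge and logistic losses after adding arbitrarily small quadratic terms. For the square loss we find a phase transition in the regularization parameter. Below a critical value the prediction error does not depend on the parameter, although the training error tends to zero with it, and no larger value does better. The proof compares sampled entries with Gaussian noise, one entry at a time.
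\end{abstract}

\section{Introduction}

Let $M$ be a random $n\times n$ matrix of rank at most $r$, of the form
\begin{equation}
M=r^{-1/2}\,U\Sigma V^T .
\end{equation}
The factors $U,V\in\reals^{n\times r}$ have independent standard normal entries. The matrix $\Sigma$ is diagonal, with $\Sigma_1\ge\dots\ge\Sigma_r\ge0$ and $\sum_k\Sigma_k^2=r$, so that each entry of $M$ has variance one.

Each position $a=(i,j)$ belongs to a set $E$ independently with probability $p$. For $a\in E$ we observe
\[
y_a=\varphi(M_a,e_a),
\]
where the $e_a$ are independent standard normals. Additive noise corresponds to $\varphi(z,e)=z+\sigma e$, and binary ratings to $\varphi(z,e)={\rm sign}(z+\sigma e)$. We write $D=np$ and $N=n^2p$ for the expected number of observations per row and in total. The standard convex estimator $\hX$ minimizes
\begin{equation}\label{eq:cost}
\cF(X)=\sum_{a\in E}L(X_a,y_a)+\lambda\sqrt D\,\|X\|_*+\frac{\mu p}{2}\|X\|_F^2 ,
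\end{equation}
where $\|X\|_*$ is the trace (nuclear) norm, $\lambda>0$ and $\mu\ge0$. The square loss with $\mu=0$ gives {\sc Soft-Impute} \cite{MHT}, and with $\mu>0$ the spectral elastic net \cite{SZ}. The hinge loss is used in maximum margin matrix factorization \cite{SRJ}, and the logistic loss in one-bit matrix completion \cite{DPBW}.

In collaborative filtering one typically has a few observations per parameter, and the noise is comparable to the signal. The usual guarantees bound the mean square error by a constant or a logarithm times $nr/N$. In this regime they do not separate $\hX$ from the zero matrix, nor one value of $\lambda$ from another. Our aim is to compute the error exactly.

\subsection{Model and main results}

We take $n\to\infty$ with
\begin{equation}\label{eq:scaling}
r\ge n^{c_0},\qquad r/n\to0,\qquad N/(nr)=D/r\to\delta\in(0,\infty),
\end{equation}
for an arbitrary constant $c_0>0$. The $\Sigma_k$ are uniformly bounded, and their empirical law converges to the law of a random variable $\vs$. The function $\varphi$ is measurable and odd, with $|\varphi(z,e)|\le C(1+|z|+|e|)$. The loss is measurable and nonnegative, with $L(-x,-y)=L(x,y)$ and $L(0,y)\le C(1+y^2)$. For some $\alpha>0$, the map $x\mapsto L(x,y)-\alpha x^2/2$ is convex and $C(1+|y|)$-Lipschitz. The square loss satisfies these conditions. So do the hinge, logistic, Huber and absolute losses after adding $\alpha x^2/2$, however small $\alpha$ is.

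A \emph{profile} is a square integrable function $m=(m_1,m_2)$ of $\vs$, with $m_2\ge0$. We associate to it the numbers
\begin{gather*}
\kappa=\E[\vs m_1],\qquad Q=\E|m|^2,\qquad s=\sqrt{Q-\kappa^2},\\
\nu=\frac{\E|m|}{\sqrt\delta},\qquad u=\frac{2}{\sqrt\delta}\,\E\sqrt{|m|(|m|-|m_1|)} .
\end{gather*}
Let $z,z',e$ be independent standard normals, let $y=\varphi(z,e)$, and set
\begin{equation}\label{eq:Gamma}
\Gamma(m)=\inf_x\Big\{\E L(x,y)+\frac\lambda2\big(\|x-\kappa z-sz'\|_2-u\big)_+\Big\}+\lambda\nu+\frac\mu2Q .
\end{equation}
Here $x$ ranges over square integrable functions of $(z,z',e)$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\begin{thm}\label{thm:Main}
Let $\mu>0$. Then $\Gamma$ has a unique minimizer $m^*$, and $N^{-1}\E\min\cF\to\Gamma(m^*)$. For every entry $a$, the pair $(M_a,\hX_a)$ converges in law, and with its second moments, to $(z,\kappa z+sz')$, where $\kappa,s$ are those of $m^*$. In particular
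\[
n^{-2}\,\E\|\hX-M\|_F^2\to(1-\kappa)^2+s^2 .
\]
\end{thm}

For instance, if $Q>0$, a sign is predicted incorrectly with limiting probability $\pi^{-1}\arccos(\kappa/\sqrt Q)$.

For {\sc Soft-Impute} we can take $\mu=0$ and solve the variational problem. Set $g_t(\chi)=(1+\chi^2-t\chi)_+$ and $\rho_t(\chi)=1-2(1-\chi^2)g_t(\chi)+g_t(\chi)^2$ for $\chi<1$. Set $g_t(\chi)=0$ and $\rho_t(\chi)=1$ for $\chi\in[1,\infty]$.

\begin{thm}\label{thm:Square}
Let $L(x,y)=(x-y)^2/2$, $\mu=0$, and $\varphi(z,e)=z+\sigma e$ with $\sigma>0$. There is a unique pair $v>0$, $t\ge2$ such that
\begin{align}
\delta v^2&=\sigma^2+\E[\vs^2\rho_t(v/\vs)],\label{eq:fp1}\\
\lambda&\le\frac{tv}{\sqrt\delta}\big(\delta-2\E g_t(v/\vs)\big),\quad\text{with equality if }t>2.\label{eq:fp2}
\end{align}
For any choice of minimizer $\hX$ and every entry $a$, the error $\hX_a-M_a$ converges in law to a centered normal of variance $R(\lambda)=\delta v^2-\sigma^2$.

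Further, let $v_*$ be the unique solution of (\ref{eq:fp1}) with $t=2$, and let $\lambda_c>0$ be the right side of (\ref{eq:fp2}) at $(v_*,2)$. Put $R_*=\delta v_*^2-\sigma^2$. Then:
\begin{enumerate}
\item[(a)] $R(\lambda)=R_*$ for all $0<\lambda\le\lambda_c$. For $\lambda<\lambda_c$, the training error $N^{-1}\E\sum_{a\in E}(\hX_a-y_a)^2$ tends to $\lambda^2/4$.
\item[(b)] $R(\lambda)\ge R_*$ for $\lambda>\lambda_c$, strictly if $R_*<1$.
\item[(c)] $R_*<1$ if and only if $\delta\,\|\vs\|_\infty^2>1+\sigma^2$.
\end{enumerate}
\end{thm}

Thus, at every noise level and for every spectrum, an estimator that nearly interpolates the noisy data predicts as well as the optimally tuned one.

The results have two restrictions beyond the random model. For the hinge and logistic losses we do not remove the small terms in $\alpha$ and $\mu$. At $\mu=0$ we prove convergence in law, which determines the risk under any bounded continuous test loss, but we do not prove convergence of second moments. The theorems are proved in Sections \ref{sec:Proof} and \ref{sec:Square}.

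\subsection{Related work}

Error bounds for (\ref{eq:cost}) and its variants, optimal up to constants or logarithms, were obtained in \cite{NW,KLT,Klopp}. Without noise, the order of the sample size needed for exact recovery was recently determined in \cite{Yan,Hariri}. Chen, Fan, Ma and Yan \cite{CFMY} found exact constants and Gaussian limits for a debiased estimator. They require $N/(nr)$ to diverge and the relative error to vanish. Keshavan and Montanari \cite{KM} computed the exact error of a regularized spectral estimator at fixed rank and high noise. To our knowledge, the error of the convex program under (\ref{eq:scaling}) was not known for any loss.

If entries are replaced by dense Gaussian measurements, exact asymptotics follow from Gaussian comparison or message passing \cite{DGM,TAH}. See \cite{ETZK} for the related problem of quadratic networks. Formula (\ref{eq:Gamma}) has the form that Gaussian comparison produces. The universality theorems of \cite{HL,MS} do not transfer it to our setting. They need a measurement of each candidate $X$ to be nearly Gaussian, and a random entry of $X$ need not be.

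The function $\rho_t$ is the asymptotic loss of soft thresholding in a fully observed spiked model. There, Gavish and Donoho \cite{GD} showed that the best soft threshold is the edge of the noise spectrum. Theorem \ref{thm:Square} says that, with few entries, every small $\lambda$ selects this threshold. This is an instance of self-induced regularization in the sense of \cite{BMR}.

Our proof uses the leave-one-out method \cite{EK}, adaptive interpolation \cite{BM}, self-concordance of the log-determinant \cite{NN}, and Chatterjee's second order Poincar\'e inequality \cite{Cha}. Lemma \ref{lem:Noise} adapts to growing rank the resolvent calculation for finite rank perturbations \cite{KM,BGN}.

\section{Numerical illustration}

When all $\Sigma_k$ equal one and $\delta>1+\sigma^2$, Theorem \ref{thm:Square} gives a curve parametrized by $v_*\in(0,1)$:
\[
R_*=v_*^2(6-8v_*+3v_*^2),\qquad \delta=\frac{\sigma^2+R_*}{v_*^2},\qquad
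\lambda_c=\frac{2v_*}{\sqrt\delta}\big(\delta-2(1-v_*)^2\big).
\]
The table evaluates these formulas at $\sigma=1$. It is not a simulation.
\begin{center}
\begin{tabular}{c|cccc}
\hline
$\delta$ & 3.08 & 6.75 & 20.19 & 105.23\\
$R_*$ & 0.973 & 0.688 & 0.262 & 0.052\\
$\lambda_c$ & 2.74 & 2.41 & 2.12 & 2.02\\
\hline
\end{tabular}
\end{center}
As $\delta\to\infty$ we have $\lambda_c\to2\sigma$ and $R_*\sim6\sigma^2/\delta$. This is three times the value suggested by counting $2nr$ parameters. As $\sigma\to0$, the error vanishes exactly when $\delta\ge6$, the known threshold for Gaussian measurements \cite{DGM}.

\section{Proof of Theorem \ref{thm:Main}}\label{sec:Proof}

We introduce a cost that contains a fraction of the observations together with a Gaussian field. The argument then has three steps: $(i)$ solve the model with the field alone; $(ii)$ compute the effect of one more observation; $(iii)$ trade observations for field along a suitable path.

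We begin with a dual form of (\ref{eq:Gamma}). Write $\ell(x,z,e)=L(x,\varphi(z,e))$, and let $\ell^*$ be its convex conjugate in $x$. For a square integrable function $f$ of $(z,z',e)$, put $f_1=\E[fz]$, $f_2=\E[fz']$ and
\[
\Gamma(m,f)=f_1\kappa+f_2s-\E\ell^*(f,z,e)+\lambda\nu-\|f\|_2\,u+\frac\mu2Q .
\]

\begin{propo}\label{prop:Dual}
Let $\cB=\{f:\|f\|_2\le\lambda/2,\ f_2\ge0\}$. For $f\in\cB$, the function $\Gamma(m,f)-\mu Q/2$ is convex in $m$. Moreover
\[
\Gamma(m)=\max_{f\in\cB}\Gamma(m,f),\qquad \inf_m\Gamma(m)=\max_{f\in\cB}\inf_m\Gamma(m,f).
\]
\end{propo}
\begin{IEEEproof}
The quantity $s$ is the $L^2$ norm of $(m_1-\kappa\vs,m_2)$, so it is convex. Let $\beta=\|f\|_2$, and write $m=|m|(\cos\phi,\sin\phi)$ with $\phi\in[0,\pi]$. Then $\sqrt\delta(\lambda\nu-\beta u)=\E[|m|k(\phi)]$, where
\[
k(\phi)=\lambda-2\sqrt2\,\beta\sin\big(\min(\phi,\pi-\phi)/2\big).
\]
Away from $\pi/2$ we have $k+k''\ge\lambda-3\beta/2>0$, and at $\pi/2$ the derivative $k'$ jumps upward. Hence $|m|k(\phi)$ is convex on the half-plane.

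Next, $\frac\lambda2(\|w\|_2-u)_+$ is the maximum of $-\E[fw]-\|f\|_2u$ over $\|f\|_2\le\lambda/2$. This ball is weakly compact, so Sion's minimax theorem lets us minimize over $x$ first. The substitution $z'\to-z'$ shows that we may assume $f_2\ge0$. A second use of Sion's theorem gives the last identity.
\end{IEEEproof}

For $\mu>0$ it follows that $\Gamma$ is strongly convex and has a unique minimizer.

Until the last step of the proof we assume that $\ell$ is \emph{regular}. This means that $\ell$ is smooth and even on $\reals^3$, that $0\le\ell\le C(1+x^2+z^2+e^2)$ and $\ell_{xx}\ge\alpha$, and that the first and second derivatives of $\ell_x$ are bounded. We write $\ell_a(x)=\ell(x,M_a,e_a)$.

Let $G$ be an independent $n\times n$ standard normal matrix and $\hG=G/\sqrt n$. For a matrix $X$, with $W=X\sqrt D/n$, define
\[
Q(X)=\frac{\|X\|_F^2}{n^2},\qquad \kappa(X)=\frac{\<X,M\>}{n^2},\qquad
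\nu(X)=\frac{\|W\|_*}{D},\qquad u(X)=\frac{\<\hG,W\>}{D}.
\]

We smooth the trace norm by lifting. For a positive definite $Z\in\reals^{2n\times2n}$, put $X_{ij}=\sqrt D\,Z_{i,n+j}$, $\bZ=\Tr Z/(2n)$, and
\[
\cR(Z)=N(\lambda\bZ+\eps\bZ^2)-\eps D\log\det Z,\qquad 0<\eps<\min(1,\lambda/4).
\]
Given $X$, the minimum of $\bZ$ over $Z\succeq0$ is $\nu(X)$. We have
\begin{equation}\label{eq:Rbounds}
\frac{\cR(Z)}N\ge(\lambda-2\eps)\bZ+\eps\bZ^2,\qquad
\inf_{Z\text{ giving }X}\frac{\cR(Z)}N\le\lambda\nu(X)+C\eps\Big(1+\nu(X)^2+\log\frac1\eps\Big).
\end{equation}
The first bound uses $\log\det Z\le\Tr Z$. The second follows by adding $\eps I$ to the matrix of minimal trace.

We also smooth the sampling. Let $\vartheta_a$ be independent and uniform on $[0,1]$, with $E=\{a:\vartheta_a\le p\}$. For $\theta\in[0,1]$ define the weights
\[
\xi_a=\max\big\{1/n,\ \min\{1,(\theta p/\vartheta_a)^{\log n}\}\big\}.
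\]
Thus $\xi_a=1$ if $\vartheta_a\le\theta p$, and $\xi_a=1/n$ if $\vartheta_a\ge3p$. The interpolating cost and its value are
\begin{equation}\label{eq:interp}
\cL(Z)=\cR(Z)+\sum_a\xi_a\ell_a(X_a)+N\Big[\frac d2Q(X)-h\kappa(X)-\sqrt S\,u(X)\Big],\qquad
F(\theta,d,h,S)=\frac{\E\min\cL}{N},
\end{equation}
with $d\ge\mu$, $h\in\reals$ and $S\ge0$. The minimizer is unique and depends smoothly on the data and the weights. Comparing it with $Z=I$ and using (\ref{eq:Rbounds}) gives
\begin{equation}\label{eq:apriori}
\bZ^2+Q(X)+\frac{|\min\cL|}{N}\le C_0\Big(1+S\|\hG\|^2+h^2Q(M)+\frac1N\sum_a\xi_a\ell_a(0)\Big).
\end{equation}
Here $\|\cdot\|$ is the operator norm, and $C_0$ does not depend on $(n,\theta,d,h,S)$. The right side has bounded moments of each fixed order.

From now on $(d,h,S)$ ranges over a fixed compact set. Constants may depend on this set and on $\eps$. Terms $o(1)$ vanish as $n\to\infty$, uniformly over this set and over $\theta$. Terms $o_\eps(1)$ do not depend on $n$ or on this set, and vanish with $\eps$.

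\subsection{The effect of Gaussian noise}

\begin{lemma}\label{lem:Noise}
For fixed $\beta\ge0$ with $2\beta<\lambda-2\eps$,
\begin{equation}\label{eq:endlow}
F(0,d,h,\beta^2)\ge\inf_m\Big\{(\lambda-2\eps)\nu-\beta u+\frac d2Q-h\kappa\Big\}-o(1).
\end{equation}
For every fixed profile $m$ and $\omega\ge0$,
\begin{equation}\label{eq:endup}
F(0,d,h,S)\le\lambda(\nu+\omega)-\sqrt S(u+2\omega)+\frac d2Q-h\kappa+o_\eps(1)+o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bG=\left(\begin{smallmatrix}0&\hG\\ \hG^T&0\end{smallmatrix}\right)$ and $P=n^{-1/2}\diag(U,V)$. The spectral law of $\bG$ tends to the semicircle law ${\rm sc}$ on $[-2,2]$, and $\|\bG\|\to2$. For bounded continuous $\phi$,
\begin{equation}\label{eq:iso}
\Big\|P^T\phi(\bG)P-\Big(\int\phi\,\de{\rm sc}\Big)I_{2r}\Big\|\to0\quad\text{in probability}.
\end{equation}
Indeed, given $G$, the Hanson--Wright inequality controls each quadratic form outside an event of probability $\exp(-\Omega(n))$, and a net of the sphere has $\exp(O(r))$ points \cite{Ver}.

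For $x\ge0$ and $\beta>0$, a number $\eta>\beta\|\bG\|$ exceeds the top eigenvalue of $\beta\bG+xPP^T$ whenever $x\|P^T(\eta-\beta\bG)^{-1}P\|<1$. The Stieltjes transform of ${\rm sc}$ at $\chi+1/\chi$ equals $\chi$, for $0<\chi\le1$. By (\ref{eq:iso}), the top eigenvalue is therefore at most $\eta(x)+o(1)$ in probability, uniformly for bounded $x$, where
\[
\eta(x)=\max_{0\le\chi\le1}\{x(1-\chi^2)+2\beta\chi\}.
\]
This also holds for $\beta=0$.

Let $\sigma_k$ be the singular values of $hM\sqrt D/n+\beta\hG$. Removing the first $k-1$ components of $M$ and using Weyl's inequality gives $\sigma_k\le\eta(|h|\sqrt\delta\,\Sigma_k)+o(1)$ for $k\le r$, and $\sigma_{r+1}\le2\beta+o(1)$. Drop the nonnegative losses from $\cL$, use (\ref{eq:Rbounds}), and minimize by soft thresholding. We obtain, in probability,
\[
\frac{\min\cL}N\ge-\frac1{2dD}\sum_k(\sigma_k-\lambda+2\eps)_+^2
\ge-\frac{\E\big(\eta(|h|\sqrt\delta\,\vs)-\lambda+2\eps\big)_+^2}{2d\delta}-o(1).
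\]
The main term equals the infimum in (\ref{eq:endlow}), as one sees by writing $|m_1|=|m|(1-\chi^2)$ and minimizing pointwise. By (\ref{eq:apriori}) we may take expectations.

For (\ref{eq:endup}), by density we may assume that $m$ is a step function with $m_1\ne0$, whose jumps avoid the atoms of $\vs$. Define $\chi_k\in[0,1)$ by $|m_1|=|m|(1-\chi_k^2)$ at $\Sigma_k$. Let $\phi_k(x)=\sqrt{1-\chi_k^2}/(1-\chi_kx+\chi_k^2)$ on $[-2,2]$, extended by constants. Expanding in Chebyshev polynomials gives
\[
\int\phi_k\,\de{\rm sc}=\sqrt{1-\chi_k^2},\qquad\int\phi_k^2\,\de{\rm sc}=1,\qquad\int x\phi_k^2\,\de{\rm sc}=2\chi_k .
\]
Let $U_k,V_k$ be the columns of $U,V$, and set $\binom{u_k'}{v_k'}=n^{-1/2}\phi_k(\bG)\binom{U_k}{\pm V_k}$, with the sign of $m_1(\Sigma_k)$. Apply (\ref{eq:iso}), together with $J\phi(\bG)=\phi(-\bG)J$ for $J=\diag(I,-I)$. The families $(u_k')$ and $(v_k')$ are then asymptotically orthonormal in operator norm. Their overlap matrices with $U/\sqrt n$ and $V/\sqrt n$ are asymptotically diagonal, with entries $\sqrt{1-\chi_k^2}$ and $\pm\sqrt{1-\chi_k^2}$. Also $u_k'^T\hG v_k'=2\chi_k+o(1)$. Hence
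\[
W=\sqrt\delta\sum_{k\le r}|m(\Sigma_k)|\,u_k'v_k'^T
\]
has, in the limit, the values $Q,\kappa,\nu,u$ of the profile $m$.

Now choose $D\ll j\ll n$. Add to $W$ the matrix that has the top $j$ singular vectors of $\hG$, with all singular values equal to $\omega D/j$. This raises $\nu$ by at most $\omega$ and $u$ by $2\omega+o(1)$, and it changes $Q$ and $\kappa$ by $o(1)$. All these quantities are uniformly integrable, and the losses, having weight $1/n$, contribute $O(1/D)$ to $F$. We conclude by (\ref{eq:Rbounds}).
\end{IEEEproof}

The last part of this construction explains Theorem \ref{thm:Square}(a). A component of high rank can fit the noise while having a negligible Frobenius norm.

\subsection{The effect of one observed entry}

In this subsection $Z$ minimizes $\cL$, and $a,b,c$ denote entries. Define symmetric matrices $A_a$ by $X_a=\<A_a,Z\>$. The Hessian of $\cL$ is
\[
H=H_0+\sum_cw_c\,A_c\otimes A_c,\qquad H_0=\nabla^2\cR(Z),\qquad w_c=\xi_c\ell_c''(X_c)+pd .
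\]
The numbers $w_c$ are comparable to $\pi_c=\xi_c+p$. Write $\|x\|_\pi^2=\sum_c\pi_cx_c^2$, $\|Y\|_H^2=\<Y,HY\>$ and $T=1+\max_iZ_{ii}$. Since $\|Y\|_{H_0}^2\ge\eps D\|Z^{-1/2}YZ^{-1/2}\|_F^2$, we have
\begin{equation}\label{eq:barrier}
\<A_a,H_0^{-1}A_a\>\le\frac{T^2}\eps,\qquad
\frac{|Y_{ii}|}{Z_{ii}}\le\frac{C\|Y\|_{H_0}}{\sqrt D},\qquad
|\nabla^3\cR[Y_1,Y_2,Y_3]|\le\frac C{\sqrt D}\prod_{i=1}^3\|Y_i\|_{H_0}.
\end{equation}
Put $B_a=H^{-1}A_a$ and $K_{ab}=\<A_a,B_b\>$. Then
\begin{equation}\label{eq:ward}
\|B_a\|_{H_0}^2+\sum_cw_cK_{ac}^2=K_{aa}\le T^2/\eps .
\end{equation}

\emph{Symmetry.} Change the sign of row $i$ in $U$, in $(e_a)$ and in $G$. Since $\ell$ is even, this changes the sign of row and column $i$ of $Z$. There is a similar operation for each column of $M$. Therefore, given the weights, $X_a$ is centered, and so is $K_{ab}$ for $a\ne b$.

\emph{Derivatives.} We regard $Z$ as a function of the Gaussian inputs $(U,V,e,G)$ and of the log-weights $(\log\xi_c)$. Dots denote derivatives along a straight line of unit speed in these variables. Set
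\[
\Lambda=1+r^{-1/2}\max_i\big(\|\diag(\sqrt{\pi_{i\cdot}})V\|+\|\diag(\sqrt{\pi_{\cdot i}})U\|\big),\qquad
\Lambda'=\Lambda+\max_c\sqrt{\xi_c}\,|\ell_c'(X_c)| .
\]
By bilinearity, $\|\dot M\|_\pi\le C\Lambda$ and $\|\ddot M\|_F\le Cr^{-1/2}$. The stationarity condition is
\begin{equation}\label{eq:stat}
\nabla\cR(Z)+\sum_c\big[\xi_c\ell_c'(X_c)+p(dX_c-hM_c)-\sqrt{pS}\,G_c\big]A_c=0 .
\end{equation}
Differentiating it gives $H\dot Z=-\sum_cj_cA_c$, with
\[
|j_c|\le C\big(\pi_c|\dot M_c|+\xi_c|\dot e_c|+\sqrt p\,|\dot G_c|\big)+|\dot\xi_c\,\ell_c'| .
\]
Thus $\sum_cj_c^2/\pi_c\le C\Lambda'^2$. Take the inner product with $\dot Z$, and use Cauchy--Schwarz and $\|\dot X\|_\pi\le C\|\dot Z\|_H$. This yields
\begin{equation}\label{eq:first}
\|\dot Z\|_H+\|\dot X\|_\pi+\Big(\sum_c\dot w_c^2/\xi_c\Big)^{1/2}\le C\Lambda' .
\end{equation}
If the weights do not move, $\Lambda'$ may be replaced by $\Lambda$. We also record
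\begin{equation}\label{eq:Kdot}
\dot K_{ab}=-\nabla^3\cR[\dot Z,B_a,B_b]-\sum_c\dot w_cK_{ac}K_{cb}.
\end{equation}

\emph{Concentration.} For a locally Lipschitz function $\Phi$ of independent standard normal and standard exponential variables, and $q\ge2$,
\begin{equation}\label{eq:conc}
\|\Phi-\E\Phi\|_q\le Cq\,\big\||\nabla\Phi|\big\|_q .
\end{equation}
If all the variables are normal, the factor $q$ improves to $\sqrt q$. These are the moment forms of the Poincar\'e and Gaussian logarithmic Sobolev inequalities \cite{Led}. Note that $\log\xi_c$ is a $(\log n)$-Lipschitz function of the exponential variable $-\log\vartheta_c$.

\begin{lemma}\label{lem:Good}
Outside an event of probability $Cn\exp(-\log^3n)$, we have $\Lambda\le C$, $T\le C$ and $\Lambda'\le C\log^3n$. The variables $\Lambda,T,X_a,K_{aa}$ have bounded moments of each fixed order.
\end{lemma}
\begin{IEEEproof}
Take $q=\log^3n$, so that a maximum over polynomially many variables costs a constant factor in $L^q$. Each row sum of $(\pi_c)$ is at most $1+D$ plus a ${\rm Binomial}(n,3p)$ variable. Given the weights, Chevet's inequality \cite{Ver} bounds the mean of $\|\diag(\sqrt{\pi_{i\cdot}})V\|$ by $(\sum_j\pi_{ij})^{1/2}+\sqrt{2r}$. With (\ref{eq:conc}) and $q\ll D\asymp r$, this gives $\|\Lambda\|_q\le C$.

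Given the weights, $\sqrt{\xi_c}X_c$ is centered and has gradient at most $C\Lambda$, by (\ref{eq:first}). Since $\ell_x$ grows at most linearly and $\|M_c\|_q\le Cq$, we get $\|\Lambda'\|_q\le Cq$. Now (\ref{eq:barrier}), (\ref{eq:first}) and (\ref{eq:conc}) give
\[
\|\log Z_{ii}-\E\log Z_{ii}\|_q\le Cq^2(\log n)D^{-1/2}\to0 .
\]
Rows are exchangeable, and so are columns, so $\E Z_{ii}\le2\E\bZ\le C$. Markov's inequality proves the first claim.

By (\ref{eq:apriori}), $\|T\|_q\le n^C$, so the exceptional event does not affect moments of fixed order. Finally, given the weights, $X_a$ is centered with gradient at most $C\Lambda T$.
\end{IEEEproof}

By H\"older's inequality, the exceptional event contributes less than any power of $1/n$ to each $L^q$ norm below, since $q\le\log n$ there. We will omit these contributions.

The next lemma says that no observation has a large influence on any other entry. Applying (\ref{eq:conc}) directly only bounds this influence by a large multiple of itself. We therefore weaken the coupling until the multiple is less than one, and return by analytic continuation.

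\begin{lemma}\label{lem:Off}
Let $\Delta=\max_{a\ne b}|K_{ab}|$. Then $\|\Delta\|_{\log n}\le C\exp\{-(\log n)^{1/3}/C\}$.
\end{lemma}
\begin{IEEEproof}
Keep $Z$ unchanged. For complex $\zeta$ in the sector $|\arg\zeta|\le3\pi/4$, put
\[
K_{ab}(\zeta)=\Big\<A_a,\Big(H_0+\zeta\sum_cw_cA_c\otimes A_c\Big)^{-1}A_b\Big\>,\qquad
\Delta(\zeta)=\max_{a\neq b}|K_{ab}(\zeta)| .
\]
In this sector $|1+\zeta x|\ge2^{-1/2}$ for all $x\ge0$. The spectral theorem and (\ref{eq:barrier}) give $\Delta(\zeta)\le CT^2$.

Let $\zeta\in(0,1]$ and $a\ne b$. By symmetry $K_{ab}(\zeta)$ is centered given the weights. Equations (\ref{eq:ward}) and (\ref{eq:Kdot}) hold for $K(\zeta)$, with $\zeta w_c$ in place of $w_c$. Every $c$ differs from $a$ or from $b$, so
\[
\sum_c\xi_cK_{ac}(\zeta)^2K_{cb}(\zeta)^2\le\Delta(\zeta)^2\sum_c\xi_c\big(K_{ac}(\zeta)^2+K_{cb}(\zeta)^2\big)\le C\Delta(\zeta)^2T^2/\zeta .
\]
By (\ref{eq:barrier}) and (\ref{eq:first}), the gradient of $K_{ab}(\zeta)$ in the Gaussian inputs is at most $C\Lambda(T^2D^{-1/2}+\sqrt\zeta\,T\Delta(\zeta))$. Take $q=\log n$. The Gaussian form of (\ref{eq:conc}) and Lemma \ref{lem:Good} yield
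\[
\|\Delta(\zeta)\|_q\le C\sqrt q\,\big(D^{-1/2}+\sqrt\zeta\,\|\Delta(\zeta)\|_q\big).
\]
Hence $\|\Delta(\zeta)\|_q\le D^{-1/3}$ for $0<\zeta\le\zeta_0=1/(C'\log n)$, with $C'$ and $n$ large.

The quantity $\|\Delta(\zeta)\|_q$ is the norm of a bounded holomorphic function with values in $L^q(\ell^\infty)$, so its logarithm is subharmonic. The map $\zeta\mapsto(\zeta^{4/3}-\zeta_0^{4/3})^{1/2}$ sends the sector, slit along $[0,\zeta_0]$, onto the right half-plane. It shows that the slit has harmonic measure $(2/\pi)\arcsin\zeta_0^{2/3}\ge\zeta_0^{2/3}/2$ as seen from $\zeta=1$. By the maximum principle,
\[
\|\Delta(1)\|_q\le C\exp\{-\zeta_0^{2/3}(\log D)/6\}.
\]
Since $\log D\ge(\log n)/C$, the claim follows.
\end{IEEEproof}

Define the following functions of $(\theta,d,h,S)$, which do not depend on $a$:
\[
\bar Q=\E X_a^2,\qquad\bar\kappa=\E[X_aM_a],\qquad\bar s=(\bar Q-\bar\kappa^2)^{1/2},\qquad\gamma=\E K_{aa},
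\]
\begin{equation}\label{eq:psi}
\psi=\max_{f\in L^2}\Big\{f_1\bar\kappa+f_2\bar s-\E\ell^*(f,z,e)-\frac\gamma2\|f\|_2^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:Cavity}
Conditionally on $\xi_a=1/n$, the following hold.
\begin{enumerate}
\item[(a)] The bounded Lipschitz distance between the laws of $(M_a,e_a,X_a)$ and $(z,e,\bar\kappa z+\bar sz')$ is $o(1)$.
\item[(b)] If a linear term $fX_a$ is added to $\cL$, the optimal entry becomes $X_a-\gamma f+o(1)$, in probability and uniformly for bounded $f\in\reals$.
\end{enumerate}
Moreover, $\partial_\theta F=\psi+o(1)$.
\end{lemma}
\begin{IEEEproof}
The event $\xi_a=1/n$ has probability at least $1-3p\to1$ and is independent of the other inputs. Conditioning on it preserves the preceding bounds, and changes $\bar Q,\bar\kappa,\gamma$ by $o(1)$. We now hold $\xi_a$ fixed at $1/n$.

Differentiating (\ref{eq:stat}) twice gives $\ddot X_a=-\nabla^3\cR[\dot Z,\dot Z,B_a]-\sum_cj_c'K_{ac}$, where
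\[
|j_c'|\le C\xi_c\Big(\dot X_c^2+\dot M_c^2+\dot e_c^2+(1+|\ell_c'|)(\dot\xi_c/\xi_c)^2\Big)+C\pi_c|\ddot M_c| .
\]
The first group of terms has sum at most $C\Lambda'^2$, and for $c\ne a$ it is multiplied by at most $\Delta$. For $c=a$ this group is at most $C\Lambda'^2/D$, because $\xi_a\le\pi_a/D$. The terms with $\ddot M$ contribute at most $CTr^{-1/2}$, by (\ref{eq:ward}). In (\ref{eq:Kdot}) we use $\sum_c\xi_cK_{ac}^4\le C(\Delta^2T^2+T^8/n)$. Altogether,
\begin{equation}\label{eq:second}
\|\nabla^2X_a\|+|\nabla K_{aa}|\le C\Lambda'^2T^4(\Delta+D^{-1/2})=:\Xi .
\end{equation}
These derivatives include the log-weights. By Lemmas \ref{lem:Good} and \ref{lem:Off}, $\|\Xi\|_4$ tends to zero faster than any power of $1/\log n$. By (\ref{eq:conc}), $K_{aa}-\gamma\to0$ in probability.

Let $Y$ be $X_a$ or $M_a$, and differentiate $\E[X_aY\,|\,\xi]$ along a unit direction of the log-weights. The result is one or two times $\E[\dot X_aY\,|\,\xi]$. Since $Y$ is centered given $\xi$, this is a covariance. The Gaussian Poincar\'e inequality and (\ref{eq:second}) bound it by $\E[Y^2|\xi]^{1/2}\,\E[\Xi^2|\xi]^{1/2}$. By (\ref{eq:conc}), the conditional second moments are therefore $\bar Q+o(1)$ and $\bar\kappa+o(1)$ in probability. Also $\E[X_ae_a\,|\,\xi]=\E[\partial X_a/\partial e_a\,|\,\xi]\to0$, because this derivative is at most $CK_{aa}/n$ in absolute value.

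Chatterjee's inequality \cite[Thm.~2.2]{Cha} concerns a $C^2$ function $Y$ of independent standard normals, with finite fourth moment. It bounds the total variation distance between $Y$ and the normal law of the same mean and variance by
\[
2\sqrt5\;\big\||\nabla Y|\big\|_4\,\big\|\|\nabla^2Y\|\big\|_4\,/\,{\rm Var}(Y).
\]
Apply it, given the weights, to a fixed linear combination of $M_a,e_a,X_a$. The gradient is bounded in $L^4$, and the Hessian tends to zero in $L^4$. Along subsequences where the variance vanishes, there is nothing to prove. This gives (a).

For (b), let dots denote derivatives in $f$ at the minimizer of $\cL+fX_a$. Then $\dot Z=-B_a$, $\dot X_a=-K_{aa}$ and $|\dot w_c|\le C\xi_c|K_{ac}|$. From (\ref{eq:barrier}), (\ref{eq:ward}) and (\ref{eq:Kdot}), for every $b$, including $b=a$,
\[
|\dot T|\le CT^2D^{-1/2},\qquad |\dot K_{ab}|\le CT^6\Big(D^{-1/2}+\max_{c\ne a}|K_{ac}|\Big).
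\]
Apply Gronwall's lemma on a bounded interval of $f$. In probability, $T$ stays bounded, $\max_{c\ne a}|K_{ac}|$ stays $o(1)$, and $K_{aa}$ stays $\gamma+o(1)$. This gives (b).

Finally, let $\cV(w)$ be the expectation of $\min\cL$ when $\xi_a$ is set to $w$. It is concave, and $0\le\cV'(w)\le\E[\ell_a(X_a)\,|\,\xi_a=1/n]\le C$ for $w\ge1/n$. We have $\prob(\xi_a\ge w)=\theta p\,w^{-1/\log n}$ for $1/n<w\le1$. So $F$ is a polynomial in $\theta$, and by exchangeability
\[
\partial_\theta F=\int_{1/n}^1w^{-1/\log n}\,\cV'(w)\,\de w=\cV(1+1/n)-\cV(1/n)+o(1).
\]
The last difference is the conditional mean of $\min(\cL+\ell_a)-\min\cL$. By Fenchel duality and (b), this increment equals
\[
\max_{f\in\reals}\{fX_a-\gamma f^2/2-\ell_a^*(f)\}+o(1)
\]
in probability. Here we used that, by convexity, the exact and the approximate maximizers both satisfy $|f|\le|\ell_a'(X_a)|$, which is tight. The increment lies in $[0,\ell_a(X_a)]$, so it is uniformly integrable. By (a), its mean is $\psi+o(1)$.
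\end{IEEEproof}

\subsection{From entries to Gaussian noise}

Let $\Gamma_*(\mu,h)=\min_m\{\Gamma(m)-h\kappa\}$. The minimax identity of Proposition \ref{prop:Dual} is unaffected by the added linear term.

\begin{lemma}\label{lem:Interp}
For every $h_0$, $\lim_{\eps\to0}\limsup_{n\to\infty}|F(1,\mu,h_0,0)-\Gamma_*(\mu,h_0)|=0$.
\end{lemma}
\begin{IEEEproof}
The envelope theorem gives $\partial_dF=\bar Q/2$ and $\partial_hF=-\bar\kappa$. Since $\partial X_a/\partial G_a=\sqrt{pS}K_{aa}$, Gaussian integration by parts gives $\partial_SF=-\gamma/2$. Consider a path $(d,h,S)(t)$, $t\in[0,1]$, with bounded velocity, starting from $(\mu,h_0,0)$. Put $\theta=1-t$. For any profile $m$, with values $\kappa,s,Q$, Lemma \ref{lem:Cavity} gives
\begin{align}
F(1,\mu,h_0,0)&=F(0,d(1),h(1),S(1))-\frac{d(1)-\mu}2Q+(h(1)-h_0)\kappa+\int_0^1I\,\de t+o(1),\label{eq:path}\\
I&=\psi+\frac{S'\gamma}2+\frac{d'}2(Q-\bar Q)-h'(\kappa-\bar\kappa).\nonumber
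\end{align}
The terms involving $m$ cancel in (\ref{eq:path}), so the error does not depend on $m$.

We choose two paths by differential equations. In both, the velocities are continuous functions of $(\theta,d,h,S)$, with
\[
0\le d'\le C,\qquad |h'|\le C(1+\bar Q^{1/2}),\qquad 0\le S'\le C(1+\bar Q).
\]
By (\ref{eq:apriori}), $\bar Q\le C(1+h^2+S)$. None of these constants depends on $n$ or on the position. By Peano's theorem and Gronwall's lemma, solutions exist on $[0,1]$ and stay in a compact set independent of $n$.

\emph{Lower bound.} Fix $f\in\cB$ with $2\|f\|_2<\lambda-2\eps$, and take
\[
S'=\|f\|_2^2,\qquad d'=\frac{f_2}{\bar s+\eps},\qquad h'=d'\bar\kappa-f_1 .
\]
Use this $f$ in (\ref{eq:psi}). For every $m$,
\[
I\ge f_1\kappa+f_2\bar s+\frac{d'}2\big(s^2-\bar s^2+(\kappa-\bar\kappa)^2\big)-\E\ell^*(f,z,e)
\ge f_1\kappa+f_2(s-\eps)-\E\ell^*(f,z,e).
\]
Take for $m$ the minimizer in (\ref{eq:endlow}). Then (\ref{eq:path}) gives
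\[
F(1,\mu,h_0,0)\ge\inf_m\{\Gamma(m,f)-h_0\kappa-2\eps\nu\}-\eps f_2-o(1).
\]
Since $\mu>0$, the infimum is continuous in $\eps$ and $f$. Let $\eps\to0$, maximize over $f$, and apply Proposition \ref{prop:Dual}.

\emph{Upper bound.} Fix a profile $m$ with $s>0$, and fix $\omega\ge0$. Let $f$ be the maximizer in (\ref{eq:psi}) at the current position. It is the derivative of a Moreau envelope of $\ell(\cdot,z,e)$, evaluated at $\bar\kappa z+\bar sz'$. This derivative is nondecreasing, $C$-Lipschitz, and at most $|\ell_x|$ in absolute value. Hence $0\le f_2\le C\bar s$ and $\|f\|_2\le C(1+\bar Q^{1/2})$. Take
\[
S'=\|f\|_2^2,\qquad d'=\frac{2f_2}{\bar s+s},\qquad h'=\frac{d'}2(\bar\kappa+\kappa)-f_1 .
\]
Then $I=f_1\kappa+f_2s-\E\ell^*(f,z,e)$ exactly. Also $\sqrt{S(1)}\ge\int_0^1\|f\|_2\,\de t$. By (\ref{eq:endup}) and (\ref{eq:path}),
\[
F(1,\mu,h_0,0)\le\sup_{f:\,f_2\ge0}\big\{\Gamma(m,f)+\omega(\lambda-2\|f\|_2)\big\}-h_0\kappa+o_\eps(1)+o(1).
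\]
The infimum of the supremum over $\omega\ge0$ equals $\Gamma(m)$, by Lagrange duality, since $f=0$ satisfies the norm constraint strictly. Profiles with $s>0$ are dense and $\Gamma$ is continuous, so the upper bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}]
Let $\cF^h=\cF-hN\kappa(X)$ and $\Gamma_n(\mu,h)=N^{-1}\E\min\cF^h$. Suppose first that $\ell$ is regular. Let $\tX$ come from the minimizer of $\cL$ at $(1,\mu,h,0)$. We claim that
\begin{equation}\label{eq:sandwich}
\Gamma_n(\mu,h)\le N^{-1}\E\cF^h(\tX)\le F(1,\mu,h,0)+o_\eps(1)\le\Gamma_n(\mu,h)+o_\eps(1)+o(1).
\end{equation}
For $S=0$, comparison with $Z=I$ bounds $\E\bZ$ independently of $\eps$. The second inequality then follows from (\ref{eq:Rbounds}) and $\xi_a\ge{\bf 1}(a\in E)$. For the third, insert the minimizer of $\cF^h$ into $\cL$. It has $\E[\nu(X)^2+Q(X)]\le C$, so (\ref{eq:Rbounds}) applies. Given $E$, it is independent of the weights outside $E$. These have mean at most $1/n+Cp/\log n$, so they cost $o(N)$.

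By Lemma \ref{lem:Interp}, $\Gamma_n\to\Gamma_*$. At $h=0$, strong convexity of $\cF$ and (\ref{eq:sandwich}) also give
\begin{equation}\label{eq:close}
\mu\,\E Q(\tX-\hX)+\frac\alpha N\,\E\sum_{a\in E}(\tX_a-\hX_a)^2\le o_\eps(1)+o(1).
\end{equation}
By exchangeability, $\E Q(\tX-\hX)=\E(\tX_a-\hX_a)^2$. Lemmas \ref{lem:Good} and \ref{lem:Cavity} now show that the law of $(M_a,\hX_a)$ approaches the set of centered Gaussian laws, in quadratic Wasserstein distance.

We extend both conclusions to general $\ell$. The law of $M_a$ is a Gaussian scale mixture that converges in total variation, with bounded fourth moment. So subtracting $\ell(0,z,e)$ shifts $\Gamma_n$ and $\Gamma_*$ by asymptotically equal constants. Write the remainder as $\alpha x^2/2+\ell_1$. Multiply $\ell_1$ by the indicator of a large disk in $(z,e)$, and convolve on $\reals^3$ with a narrow, even, smooth, compactly supported density. Call the result $\tilde\ell_1$. Then $\alpha x^2/2+\tilde\ell_1$ is regular up to an additive constant.

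Both $|\ell_1|$ and $|\tilde\ell_1|$ are at most $C(1+|z|+|e|)(1+|x|)$. For almost every $(z,e)$ we have $\tilde\ell_1\to\ell_1$ locally uniformly in $x$, as the disk grows and the density narrows. By dominated convergence, for any $\eta>0$ we can arrange that
\[
\E\sup_x\big(|\tilde\ell_1-\ell_1|(x,z,e)-\eta x^2\big)_+\le\eta .
\]
Comparison with $X=0$ shows that both minimizers satisfy $\E\sum_{a\in E}X_a^2\le CN$, with $C$ independent of the approximation. Likewise $\E x^2\le C$ for near-minimizers $(m,x)$ in (\ref{eq:Gamma}). Thus the approximation changes $\Gamma_n$ and $\Gamma_*$ by $O(\eta)+o(1)$. By strong convexity it moves $\hX_a$ by $O(\eta)+o(1)$ in mean square. Let $\eta\to0$.

It remains to identify the covariance. The function $\Gamma_n$ is concave in $(\mu,h)$, with supergradient $(\E\hX_a^2/2,-\E[\hX_aM_a])$ at $h=0$. By strong convexity, the minimizing profile depends continuously on $(\mu,h)$. So $\Gamma_*$ is differentiable, with gradient $(Q/2,-\kappa)$ evaluated at that profile. Supergradients of convergent concave functions converge wherever the limit is differentiable, which finishes the proof.
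\end{IEEEproof}

\section{Proof of Theorem \ref{thm:Square}}\label{sec:Square}

We first solve the variational problem, and then show that a vanishing Frobenius penalty does not change the predictions. The loss is now regular, with $\alpha=1$.

\subsection{The variational problem}

Let $\tau(m)^2=\sigma^2+(1-\kappa)^2+s^2=\sigma^2+\E|m-(\vs,0)|^2$. Since $\ell^*=fy+f^2/2$, Proposition \ref{prop:Dual} gives
\begin{equation}\label{eq:saddle}
\Gamma(m)=\max_{0\le\beta\le\lambda/2}\Big\{\beta\tau-\frac{\beta^2}2+\lambda\nu-\beta u\Big\}+\frac\mu2Q .
\end{equation}
Set $\mu=0$. As $u\le2\nu$, this function is coercive and its minimum is positive. A saddle point $(m^0,\beta)$ therefore exists, and $\beta>0$. The function $\tau$ is strongly convex on bounded sets, because $\sigma>0$. Hence the saddle point is unique, and the minimizers for $\mu>0$ converge to $m^0$ as $\mu\to0$.

Put $t=\lambda/\beta\ge2$ and $v=\tau(m^0)/\sqrt\delta$. The functions $\tau$ and $\tau^2/(2\tau(m^0))$ have the same gradient at $m^0$. Writing $m_1=|m|(1-\chi^2)$, optimality in $m$ is therefore equivalent to pointwise minimization of
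\[
\frac12|m|^2-|m|\big(\vs(1-\chi^2)+2v\chi-tv\big).
\]
The solution is $|m|=\vs g_t(v/\vs)$, with $\chi=v/\vs$ when $m\ne0$. The definition of $v$ becomes (\ref{eq:fp1}). Optimality in $\beta$ reads $\beta=\min(\lambda/2,\tau-u)$. Since $\tau-u=v(\delta-2\E g_t(v/\vs))/\sqrt\delta$, this is (\ref{eq:fp2}). Conversely, any solution of (\ref{eq:fp1}) and (\ref{eq:fp2}) yields a saddle point. So the solution is unique, and $R(\lambda)=(1-\kappa)^2+s^2$ at $m^0$.

The function $\rho_2(\chi)/\chi^2$ equals $6-8\chi+3\chi^2$ for $\chi<1$, and $\chi^{-2}$ for $\chi\ge1$. It is decreasing, and it is at least $2g_2(\chi)$. Thus
\[
v\mapsto v^{-2}\big(\sigma^2+\E[\vs^2\rho_2(v/\vs)]\big)
\]
decreases strictly from $\infty$ to $0$. It follows that $v_*$ is unique and $\lambda_c>0$. The solution is $(v_*,2)$ if $\lambda\le\lambda_c$, and has $t>2$ otherwise.

For $t>2$ and $\chi<1$ we have $g_t<g_2\le1-\chi^2$, so $\rho_t>\rho_2$. By the monotonicity just noted, $v\ge v_*$, strictly if $v_*<\|\vs\|_\infty$. This last condition is equivalent both to $R_*<1$ and to $\delta\|\vs\|_\infty^2>1+\sigma^2$. This proves (a)--(c), apart from the training error.

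\subsection{The effect of the Frobenius penalty}

Write $\hX^\mu$ and $\cF_\mu$ to display the dependence on $\mu$. In this subsection $C$ does not depend on $\mu$ or $\eps$.

\begin{lemma}\label{lem:Ridge}
For fixed $\mu>0$, with probability tending to one,
\[
\sum_{a\in E}(\hX_a^0-\hX_a^\mu)^2+|\min\cF_\mu-\min\cF_0|\le C\sqrt\mu\,N .
\]
\end{lemma}
\begin{IEEEproof}
Condition on a set $E$ with at most $2D$ entries in each row and column. Subtracting optimality conditions shows that $\hX^\mu$ is a $(\mu p)^{-1/2}$-Lipschitz function of $(y_a)_{a\in E}$. Consider the set of $(U,V)$ on which all the matrices $(V_{j\cdot})_{j:(i,j)\in E}$ and $(U_{i\cdot})_{i:(i,j)\in E}$ have norm at most $C\sqrt r$. It has probability tending to one. It is closed, convex and invariant under sign changes of rows. On it, $(y_a)_{a\in E}$ is a $C$-Lipschitz function of $(U,V,e)$.

Compose $\hX^\mu$ with the Euclidean projection onto this set. The result is globally $C(\mu p)^{-1/2}$-Lipschitz, and it is centered by symmetry. Gaussian concentration and a net give $\|\hX^\mu\|\le C\sqrt{n/(\mu p)}$ with probability tending to one.

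Comparison with $X=0$ bounds the trace norms of $\hX^0$ and $\hX^\mu$ by $CN/\sqrt D$. Since $-\mu p\hX^\mu$ is a subgradient of $\cF_0$ at $\hX^\mu$,
\[
\frac12\sum_{a\in E}(\hX_a^0-\hX_a^\mu)^2\le\cF_0(\hX^\mu)-\cF_0(\hX^0)\le\mu p\,\|\hX^\mu\|\,\|\hX^0\|_*\le C\sqrt\mu\,N .
\]
The same bound holds for $\mu p\|\hX^\mu\|_F^2\le\mu p\|\hX^\mu\|\|\hX^\mu\|_*$.
\end{IEEEproof}

This lemma compares the two estimators on observed entries only. To reach an unobserved entry, we reveal it and let its label vary.

\begin{IEEEproof}[Proof of Theorem \ref{thm:Square}]
By Lemma \ref{lem:Ridge}, Theorem \ref{thm:Main} and uniform integrability, $N^{-1}\E\min\cF_0$ tends to the minimum of (\ref{eq:saddle}) at $\mu=0$. For $\lambda\le\lambda_c$ this minimum is $k\lambda-\lambda^2/8$, with $k$ independent of $\lambda$. By concavity in $\lambda$, we get $\E\nu(\hX^0)\to k-\lambda/4$ for $\lambda<\lambda_c$. The loss term therefore tends to $\lambda^2/8$, which gives the training error in (a).

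In what follows, limits are taken in the order $n\to\infty$, $\eps\to0$, $\mu\to0$. Fix an entry $a$. Let $x_0$ be the value of $\tX_a$ at $(1,\mu,0,0)$ when $\xi_a$ is set to $1/n$ and $e_a$ to $0$. When $\xi_a=1/n$, we have $|\partial\tX_a/\partial e_a|\le\sigma K_{aa}/n\le\sigma/(\mu D)$, so the choice of $e_a$ is immaterial. By (\ref{eq:close}), Theorem \ref{thm:Main} and the convergence of the minimizing profiles, $x_0-M_a$ converges in law to a centered normal of variance $R(\lambda)$, with bounded second moment.

Now condition on $a\in E$. Lemma \ref{lem:Cavity}(b) gives
\begin{equation}\label{eq:loo}
y_a-\tX_a=\frac{y_a-x_0}{1+\gamma}+o(1)
\end{equation}
in probability. This holds in $L^2$ as well, since raising the weight of $a$ can only shrink its residual.

We claim that $\gamma$ stays bounded. The optimality condition gives $\min\cF_\mu\le\sum_{a\in E}(y_a-\hX_a^\mu)y_a$, and the limit of $N^{-1}\E\min\cF_\mu$ is bounded below by a positive constant. By Cauchy--Schwarz, the mean square residual of $\hX^\mu$ is bounded below. By (\ref{eq:close}), so is that of $\tX$. The claim follows from (\ref{eq:loo}).

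Let $b(y)$ be the residual $y-\hX_a^0$ in the problem with $\mu=0$, when entry $a$ is observed with label $y$ and the other data are unchanged. The function $b$ is nondecreasing, since it is the derivative of the optimal value, which is convex in $y$. By Lemma \ref{lem:Ridge}, exchangeability, (\ref{eq:close}) and (\ref{eq:loo}),
\[
b(y_a)-\frac{y_a-x_0}{1+\gamma}\to0\quad\text{in probability}.
\]
The variable $e_a$ is independent of $(b,x_0,M_a)$, and $x_0-M_a$ is tight. Fix $\eta>0$. On any event where $|x_0-M_a|$ is bounded, $y_a=M_a+\sigma e_a$ falls in each of the intervals $x_0\pm[\eta,2\eta]$ with conditional probability bounded below. Since $\gamma$ is bounded and $b$ is monotone, it follows that
\[
b(x_0-2\eta)<0<b(x_0+2\eta)
\]
with probability tending to one.

Finally, let $\hX^0$ be any minimizer when $a$ is unobserved. It remains a minimizer if $a$ is revealed with the label $\hX_a^0$, so $b(\hX_a^0)=0$. Hence $|\hX_a^0-x_0|\le2\eta$ with probability tending to one. Since $\prob(a\in E)\to0$ and $\eta$ is arbitrary, the proof is complete.
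\end{IEEEproof}

\end{document}
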